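# Best and Greedy $m$-Term Approximation from Digit Dictionaries

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A long real vector is often stored as a short linear combination of vectors with small integer entries. The quantization of network weights is one example (see [GYZC]). This paper studies how many terms such a representation needs, and how far the greedy algorithm falls short of that number.

Let $X$ be a normed space with unit ball $B_X$, and let $\mathcal D\subset X$. We write $\Sigma_m(\mathcal D)$ for the set of linear combinations of at most $m$ elements of $\mathcal D$, and put
$$\sigma_m(f,\mathcal D)_X:=\inf_{g\in\Sigma_m(\mathcal D)}\|f-g\|,\qquad \sigma_m(F,\mathcal D)_X:=\sup_{f\in F}\sigma_m(f,\mathcal D)_X .$$
For $X=\ell_p^n$ we use the subscript $p$ and denote the unit ball by $B_p^n$.

DeVore and Temlyakov [DT] showed that a geometric rate for $B_p^n$ in $\ell_p^n$, independent of $n$, requires a dictionary of exponential size. As natural dictionaries of this size they proposed the sets $\mathcal V_M$ of vectors with $M$ equally spaced possible entries. After rescaling, $\mathcal V_M=\Xi_M^n$, where
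$$\Xi_M:=\{0,\pm1,\dots,\pm\tfrac{M-1}2\}\ \ (M\text{ odd}),\qquad \Xi_M:=\{\pm1,\pm3,\dots,\pm(M-1)\}\ \ (M\text{ even}).$$
We allow any $M\ge2$. Their results give
$$C^{-1}M^{-2m}\le\sigma_m(B_p^n,\mathcal V_M)_p\le n^{1/p}M^{-m},\qquad m\le n/2. \tag{1.1}$$
The upper bound in (1.1) is trivial until $m$ is of order $\ln n$. For $M=3$ and $p=1,2$, they also proved that the greedy algorithm needs order $\ln n$ steps to halve the error. This leaves open whether best approximation needs as many terms, and whether the greedy algorithm speeds up later. The answer to both questions is no, for the second when $1<p<\infty$.

Our first result is not restricted to $\ell_p$. Call a norm on $\mathbb R^n$ a *normalized lattice norm* if the coordinate vectors have norm one and $\|y\|\le\|x\|$ whenever $|y_i|\le|x_i|$ for all $i$. Put $L:=\ln\|(1,\dots,1)\|$. Theorems 2.1 and 3.1 show that for every such norm
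$$\ln\frac1{\sigma_m(B_X,\mathcal V_M)_X}\asymp(m+L)\,e^{-2L/m}\qquad\text{if}\quad 320\Big(1+\frac Lm\Big)e^{2L/m}\le m\le\frac n2, \tag{1.2}$$
with constants depending only on $M$. Thus the norm enters only through the number $L$. The lower restriction on $m$ holds whenever $m\ge(2+\delta)L/\ln L$ and $L\ge L_0(\delta)$.

This restriction reflects a true threshold. Fix $M$ and $1\le p<\infty$, so that $L=p^{-1}\ln n$, and let
$$m_0:=\frac{2L}{\ln L}\sim\frac{2\ln n}{p\ln\ln n},\qquad m=\lfloor\tau m_0\rfloor .$$
Theorem 4.1 and (1.2) give, for fixed $\tau$ and $n\to\infty$,
$$\sigma_m(B_p^n,\mathcal V_M)_p^p\to1-\tau\quad(0<\tau\le1),\qquad \ln\frac1{\sigma_m(B_p^n,\mathcal V_M)_p}\asymp(\ln n)^{1-1/\tau}\quad(\tau>1). \tag{1.3}$$
In particular, the threshold does not depend on $M$. The gain over $\ln n$ terms comes from cancellation, and Theorem 4.2 measures how much is needed. If $M=3$ and each term must have norm at most $A$, where $\ln n\le A\le n$, then the threshold becomes $2L/\ln\ln A$.

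Section 5 concerns individual functions. In $L_p$, and in any normed lattice of measurable functions, we characterize those $f$ which can be approximated with error $O(m^{-\alpha})$ by combinations of $m$ characteristic functions of arbitrary measurable sets.

Section 6 treats the $\ell_p$-greedy algorithm for $\mathcal V_3$, $1<p<\infty$. For large $n$, its worst-case error $\gamma_m$ on $B_p^n$ satisfies
$$\tfrac12\exp\Big(-\frac{C(p)\,m}{\ln n}\Big)\le\gamma_m\le\exp\Big(-\frac m{p(1+\ln n)}\Big)\qquad\text{for all }m\ge1, \tag{1.4}$$
however ties are broken. So accuracy $1/n$ costs order $\ln^2n$ greedy steps, although order $\ln n$ terms suffice. For the values of $m$ in (1.3), the greedy error tends to one.

We know of no earlier improvement of the bounds in [DT] for these quantities when $m=o(\ln n)$. The work closest to our methods is combinatorial. Moulton [Mo] and Develin [D] studied exact representations of geometric progressions by subset sums of smaller sets. Lemma 2.1 is a form of the second moment argument of Erdős and Moser [E]. The triangular use of Walsh functions in Lemma 3.1 follows Håstad [H] and Alon and Vũ [AV], who obtained numbers of size $m^{(1/2+o(1))m}$ from sign matrices of order $m$. A related device appears in Lindström's work on coin weighing [Li]. Here all real numbers in a long range must be approximated to a prescribed relative accuracy, and (1.2) expresses the trade-off between range and accuracy. Lemma 5.1 is a real version of the orthogonal parity checks of coding theory [Ma].

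We close the Introduction with a reduction used throughout. For $c\in\mathbb R^m$ let
$$S(c):=\{\langle c,\xi\rangle:\ \xi\in\Xi_M^m\}.$$
The digits of different coordinates can be chosen independently. Hence $g\in\Sigma_m(\mathcal V_M)$ if and only if all coordinates of $g$ lie in one set $S(c)$. We also write
$$h:=\max\Xi_M,\qquad \lambda:=L/m,\qquad \Phi:=\Phi(m,L):=(m+L)e^{-2L/m}.$$

## 2. LOWER ESTIMATES FOR LATTICE NORMS

The lower estimates rest on one observation. If $S(c)$ has many points at each of many scales, then the corresponding digit vectors have many distinct sums. These sums, however, are concentrated in a small part of $\mathbb Z^m$.

**LEMMA 2.1.** *Let $a\ge1$, and let $U_1,\dots,U_\ell$ be nonempty subsets of $\mathbb Z^m\cap[-a,a]^m$. If the sums $\xi^1+\dots+\xi^\ell$, $\xi^j\in U_j$, are all different, then*
$$\sum_{j=1}^\ell\ln|U_j|\le m\ln(5a\sqrt\ell).$$

*Proof.* Choose the $\xi^j\in U_j$ uniformly and independently, and add to their sum an independent uniform point of $[0,1)^m$. The resulting vector is uniform on a set of volume $\prod|U_j|$, so its differential entropy is $\sum\ln|U_j|$. Each coordinate has variance at most $\ell a^2+1/12$. Entropy is subadditive, and the Gaussian law maximizes it for a given variance. Hence
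$$\sum\ln|U_j|\le\frac m2\ln\big(2\pi e(\ell a^2+1/12)\big)\le\frac m2\ln(25\ell a^2).\qquad\blacksquare$$

**LEMMA 2.2.** *Let $Q\ge2$ be an integer and $c\in\mathbb R^m$. If $v_1,\dots,v_k$ are positive elements of $S(c)$ with $v_{i+1}\ge Qv_i$, then*
$$k\ln Q\le m\ln(5hQ\sqrt k).$$

*Proof.* Write $v_i=\langle c,\xi^i\rangle$ and let $U_i:=\{0,\xi^i,\dots,(Q-1)\xi^i\}$. Since $(Q-1)\sum_{i<j}v_i<v_j$, different choices give sums with different inner products with $c$. Now apply Lemma 2.1. ∎

**THEOREM 2.1.** *For every normalized lattice norm on $\mathbb R^n$ and $1\le m\le n/2$,*
$$\ln\frac1{\sigma_m(B_X,\mathcal V_M)_X}\le C(\Phi+1+\lambda),$$
*where $C$ depends only on $M$.*

*Proof.* Write $\sigma:=\sigma_m(B_X,\mathcal V_M)_X=e^{-b}$. The set $\Sigma_m(\mathcal V_M)$ is a union of at most $M^{nm}$ subspaces of dimension at most $m$. Therefore best approximations exist and $0<\sigma\le1$.

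We first compare volumes. In each of these subspaces, the ball of radius $2$ is covered by at most $(5/\sigma)^m$ balls of radius $\sigma$. The concentric balls of radius $2\sigma$ in $X$ cover $B_X$. Thus $1\le M^{nm}(5/\sigma)^m(2\sigma)^n$, which gives $\sigma\ge M^{-2m}/20$. Hence
$$b\le Cm. \tag{2.1}$$

If $b<\max(1,\lambda)$, there is nothing to prove. If $e^{b/2}<32L$, the theorem follows from $L\le\Phi e^{2\lambda}$. So assume that $b\ge\max(1,\lambda)$ and $e^{b/2}\ge32L$, and put
$$Q:=\lceil e^{b/4}\rceil,\qquad R:=4Q,\qquad \ell:=\lfloor L/\ln R\rfloor .$$
By (2.1), $\ln R\le Cm$. If $\ell=0$, then $\lambda\le C$, so $m\le C\Phi$ and (2.1) finishes the proof. Suppose that $\ell\ge1$.

There are disjoint sets $E_{kj}\subset\{1,\dots,n\}$, $1\le k\le Q$, $0\le j<\ell$, whose indicator vectors satisfy
$$R^j\le\|\mathbf 1_{E_{kj}}\|\le2R^j .$$
Indeed, choose them one after another. The norms of those already chosen add up to at most $2QR^\ell/(R-1)\le\frac23R^\ell$. Since $e^L\ge R^\ell$, the indicator of the unused indices has norm at least $R^\ell/3\ge R^j$. Adding one index to a set changes the norm by at most one, so the next set can be found.

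Let $x:=\sum_{k,j}kR^{-j}\mathbf 1_{E_{kj}}$. Then $\|x\|\le2\ell Q^2$, and so $\sigma\|x\|\le8Le^{-b/2}\le1/4$. Let $c$ be the coefficient vector of a best approximation to $x$. The lattice property gives
$$\operatorname{dist}(kR^{-j},S(c))\le R^{-j}/4\qquad\text{for all }k,j.$$
For each $j$, let $U_j$ consist of $Q$ digit vectors realizing these distances, one for each $k$. Two inner products of $c$ with different elements of $U_j$ differ by at least $R^{-j}/2$ and by at most $QR^{-j}$. Since $\sum_{i>j}QR^{-i}<R^{-j}/2$, Lemma 2.1 applies and yields $\ell\ln Q\le m\ln(5h\sqrt\ell)$.

Finally, $\ell\le4L/b\le4m$. Therefore
$$L\le\ell\ln Q+\ell\ln4+\ln R\le\frac m2\ln\frac Lb+Cm .$$
This means that $b\le CLe^{-2\lambda}\le C\Phi$. ∎

## 3. UPPER ESTIMATES USING WALSH FUNCTIONS

We now construct coefficients whose signed sums behave like floating point numbers.

**LEMMA 3.1.** *Let $L\ge0$ be a real number and let $m$ be an integer with*
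$$m\ge320(1+\lambda)e^{2\lambda}. \tag{3.1}$$
*There is a vector $c\in[-1,1]^m$ with $\sum_ic_i=0$ and the following property. For each $u\in[-1,1]$ there is $\xi\in\{-1,1\}^m$ such that*
$$|u-\langle c,\xi\rangle|\le2^{-1-\Phi/512}\max(|u|,e^{-L}). \tag{3.2}$$

*Proof.* Put $d:=4+\lceil2\lambda/\ln2\rceil$ and $s:=\lfloor m2^{-d}\rfloor$. Then $1+\lambda\le d\le5(1+\lambda)$ and $2^d\le32e^{2\lambda}$. By (3.1),
$$s\ge\max(10,d),\qquad sd\ge\Phi/64. \tag{3.3}$$
We use $s$ blocks of $2^d$ coefficients and set the remaining coefficients to zero.

List the sets $T\subset\{1,\dots,d\}$ with $|T|\ge d/4$ as $T_1,\dots,T_K$, in order of nondecreasing size. By Chebyshev's inequality, at most a fraction $4/d$ of all subsets is omitted. Hence
$$\sum_{k=1}^K|T_k|\ge2^d(d/2-1). \tag{3.4}$$
We introduce a positional system with variable base. For $\mu=(k-1)s+r$, where $1\le k\le K$ and $1\le r\le s$, let
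$$\beta_\mu:=2^{|T_k|},\qquad w_1:=1,\qquad w_{\mu+1}:=\beta_\mu w_\mu .$$
Block $r$ will supply the digits in the positions $\mu\equiv r\pmod s$. Its coefficients are indexed by $z\in\{-1,1\}^d$ and are given by
$$c^r(z):=2^{-d}\sum_{k=1}^K\tfrac12w_{(k-1)s+r+1}\,\chi_{T_k}(z),\qquad \chi_T(z):=\prod_{i\in T}z_i .$$
They add up to zero, because no $T_k$ is empty.

Fix $\mu=(k-1)s+r$ and an integer $t$ with $|t|\le\beta_\mu/2$. The variables $z_i$, $i\in T_k$, have $\beta_\mu$ joint values. Let $\xi(z)$ depend only on these variables, and let it equal $\chi_{T_k}$ at $\beta_\mu/2+t$ of the joint values and $-\chi_{T_k}$ at the others. The Walsh coefficient $2^{-d}\sum_z\xi(z)\chi_{T_j}(z)$ equals $2t/\beta_\mu$ for $j=k$. It vanishes for $j>k$, since then $T_j\not\subset T_k$. For $j<k$ its modulus is at most one. The $w_\mu$ at least double at each step, so
$$|\langle c^r,\xi\rangle-tw_\mu|\le\begin{cases}0,&\mu\le s,\\ w_{\mu-s+1},&\mu>s.\end{cases} \tag{3.5}$$

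Now let $|u|\le w_{Ks+1}/2$, and let $\nu\ge s$ be the least index with $|u|\le w_{\nu+1}/2$. Then $w_\nu\le\max(2|u|,w_s)$. Rounding successively to multiples of $w_\nu,\dots,w_{\nu-s+1}$, we find integers $t_\mu$ with $|t_\mu|\le\beta_\mu/2$ and
$$\Big|u-\sum_{\mu=\nu-s+1}^\nu t_\mu w_\mu\Big|\le\tfrac12w_{\nu-s+1}.$$
These $s$ positions belong to different blocks. We may therefore apply (3.5) to all of them at once, and obtain signs $\xi$ with
$$|u-\langle c,\xi\rangle|\le\tfrac52w_{\nu-s+1}\le5\cdot2^{-(s-1)d/4}\max(|u|,w_s/2).$$
By (3.3), $5\cdot2^{-(s-1)d/4}\le2^{-1-sd/8}\le2^{-1-\Phi/512}$.

Divide $u$ and $c$ by $w_{Ks+1}/2$. The coefficients then have modulus at most $2^{1-d}$, and it remains to check that $w_s/w_{Ks+1}\le e^{-L}$. We have $d\le2^{d-1}$ and $s2^d\ge ms/(s+1)\ge m(d-4)/(d-3)$. Thus (3.4) gives
$$\log_2\frac{w_{Ks+1}}{w_s}\ge s2^d\Big(\frac d2-1\Big)-sd\ge s2^d\,\frac{d-3}2\ge m\,\frac{d-4}2\ge\frac L{\ln2}.\qquad\blacksquare$$

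**THEOREM 3.1.** *For every normalized lattice norm on $\mathbb R^n$, every $M\ge2$, and every $m$ satisfying (3.1),*
$$\sigma_m(B_X,\mathcal V_M)_X\le2^{-\Phi/512}.$$

*Proof.* If $x\in B_X$, then $|x_i|\le1$ for all $i$. Apply Lemma 3.1 to each coordinate. Since $\pm1\in\Xi_M$, we obtain $g\in\Sigma_m(\mathcal V_M)$ with
$$\|x-g\|\le2^{-1-\Phi/512}\big(\|x\|+e^{-L}\|(1,\dots,1)\|\big)\le2^{-\Phi/512}.\qquad\blacksquare$$

Condition (3.1) says that $\Phi\ge320(1+\lambda)^2$. So Theorems 2.1 and 3.1 together prove (1.2).

*Remark 3.1.* The coefficients are explicit and are the same for all $x\in B_X$. The digits are found by rounding each coordinate separately. By Theorem 2.1, in the range of (1.2) an adaptive choice of coefficients can improve only the constant in the exponent.

*Remark 3.2.* If $\delta>0$ and $m\ge(2+\delta)L/\ln L$ with $L>1$, then $e^{2\lambda}\le L^{2/(2+\delta)}$. Hence (3.1) holds for $L\ge L_0(\delta)$, and $\Phi\ge L^{\delta/(2+\delta)}$. For $m=\lfloor2\tau L/\ln L\rfloor$ with $\tau>1$ fixed, we have $\Phi\sim L^{1-1/\tau}$ as $L\to\infty$. This gives the second part of (1.3).

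## 4. THE THRESHOLD IN $\ell_p^n$

In this section $M$ and $1\le p<\infty$ are fixed, $L=p^{-1}\ln n$, and $n\to\infty$.

**THEOREM 4.1.** *If $m\ln L/(2L)\to\tau\in[0,\infty)$, then*
$$\sigma_m(B_p^n,\mathcal V_M)_p^p\to(1-\tau)_+ .$$

*Proof.* We begin with the lower estimate. Fix an integer $Q\ge2$ and $0<\eta<1$. Put $R:=2Q/\eta$ and $\ell:=\lfloor L/\ln R\rfloor-1$. Let $y$ have $\lceil R^{pj}\rceil$ coordinates equal to $R^{-j}$ for each $j=1,\dots,\ell$, and let its other coordinates vanish. This requires at most $4R^{p\ell}\le n$ coordinates. We call the $j$th group *level $j$*. Each level contributes between $1$ and $1+1/R$ to $\|y\|_p^p$.

Given $c\in\mathbb R^m$, say that level $j$ is *hit* if $S(c)$ meets $[\eta R^{-j},2R^{-j}]$. A level which is not hit contributes at least $(1-\eta)^p$ to the $p$th power of the error. Points that hit different levels have ratio at least $Q$. By Lemma 2.2, the number $k$ of levels that are hit satisfies
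$$k\ln Q\le m\ln(5hQ\sqrt\ell)\le(\tau+o(1))L. \tag{4.1}$$
Since $\ell\sim L/\ln R$, it follows that
$$\liminf\sigma_m(B_p^n,\mathcal V_M)_p^p\ge\frac{(1-\eta)^p}{1+1/R}\Big(1-\tau\frac{\ln R}{\ln Q}\Big)_+ .$$
Let $Q\to\infty$ and then $\eta\to0$.

For the upper estimate, let $W\to\infty$ with $W=o(L)$. Fix $\delta>0$ and put $m':=\lceil(2+\delta)W/\ln W\rceil$. By Remark 3.2, Lemma 3.1 applies to the pair $(m',W)$, and $\Phi(m',W)\to\infty$. Let $c\in\mathbb R^{m'}$ be the vector it provides. Consider the intervals
$$I_j:=(e^{-jW},e^{-(j-1)W}],\qquad 1\le j\le J:=\lceil L/W\rceil+1 .$$
Let $x\in B_p^n$. The coordinates whose moduli lie in none of these intervals contribute at most $e^{-pW}$ to $\|x\|_p^p$. Select the $\min(J,\lfloor m/m'\rfloor)$ intervals with the largest sums $\sum_{|x_i|\in I_j}|x_i|^p$.

For each selected $I_j$, use $m'$ terms with the coefficients $e^{-(j-1)W}c$. If $|x_i|\in I_j$, they reproduce $x_i$ with relative error $o(1)$, by (3.2). At every other coordinate take all their digits equal to one, so that they add up to zero. We obtain
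$$\sigma_m(B_p^n,\mathcal V_M)_p^p\le\Big(1-\frac m{Jm'}\Big)_++o(1),\qquad Jm'\sim\frac{(2+\delta)L}{\ln W}. \tag{4.2}$$
Take $W=L/\ln L$, pass to the limit in $n$, and let $\delta\to0$. ∎

The individual terms in this approximation may be much larger than $x$. To see whether this can be avoided, define $\sigma_m^A(B_p^n,\mathcal V_3)_p$ by allowing only those sums $\sum_{\nu=1}^mc_\nu g^\nu$, $g^\nu\in\mathcal V_3$, for which $\|c_\nu g^\nu\|_p\le A$ for every $\nu$.

**THEOREM 4.2.** *If $\ln n\le A\le n$ and $m\ln\ln A/(2L)\to\tau\in[0,\infty)$, then*
$$\sigma_m^A(B_p^n,\mathcal V_3)_p^p\to(1-\tau)_+ .$$

*Proof.* For the upper estimate, repeat the proof of (4.2) with $W=\ln A/\ln\ln A$. In the terms attached to $I_j$, now use the digit zero whenever $|x_i|\notin I_j$. Since $c\in[-1,1]^{m'}$, the $i$th coordinate of every term has modulus at most $e^W|x_i|\le A|x_i|$. The terms are therefore admissible, and $\ln W\sim\ln\ln A$.

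For the lower estimate, take the same vector $y$ and an approximation with $\|c_\nu g^\nu\|_p\le A\|y\|_p$. For large $n$ we have $m,\ell\le L$. Put $H:=AL^3$, and call $c_\nu$ *near* level $j$ if $H^{-1}\le|c_\nu|R^j\le H$.

The other coefficients have little effect on level $j$. If $|c_\nu|>HR^{-j}$, then $g^\nu$ has at most $2\ell L^{-3}R^{pj}$ nonzero coordinates. All such terms together touch at most a fraction $2/L$ of the level. The terms with $|c_\nu|<R^{-j}/H$ change any coordinate by at most $L^{-2}R^{-j}$ in total.

Now say that level $j$ is hit if some combination, with digits $0,\pm1$, of the coefficients near it lies in $[\eta R^{-j},2R^{-j}]$. A level which is not hit contributes at least $(1-\eta)^p-o(1)$ to the $p$th power of the error, uniformly in $j$.

Divide the levels into consecutive runs of length $w:=\lceil\ln H\ln\ln H\rceil$, separated by gaps of length $\lceil2\ln H\rceil$. We start with a run, and the last piece may be incomplete. The gaps contain $o(\ell)$ levels, and no coefficient is near levels of two different runs. Apply Lemma 2.2 in each run, using only the coefficients near its levels, and add the results. The total number $k$ of levels that are hit satisfies
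$$k\ln Q\le m\ln(5Q\sqrt w)+o(\ell).$$
Since $A\le H\le A^4$, we have $\ln w\sim\ln\ln A$. Thus $k\ln Q\le(\tau+o(1))L$, as in (4.1), and the proof ends as before. ∎

## 5. APPROXIMATION OF INDIVIDUAL FUNCTIONS

Let $X$ be a normed space of real measurable functions on a measure space. We assume that if $f\in X$, $g$ is measurable, and $|g|\le|f|$, then $g\in X$ and $\|g\|\le\|f\|$. The spaces $L_p$, $\ell_p$ and $\ell_p^n$ are examples. In this section $M=3$, the dictionary consists of all functions in $X$ with values in $\{0,\pm1\}$, and $\sigma_m(f)$ is the corresponding error. For $m\ge2$ put
$$\omega_m(f):=\inf_{a_1,\dots,a_m>0}\big\|f\cdot\mathbf 1_{\{|f|\notin[a_1,ma_1]\cup\dots\cup[a_m,ma_m]\}}\big\| .$$
This measures what remains of $f$ after removing its values in $m$ windows, each of ratio $m$.

**LEMMA 5.1.** *Let $m\ge2$ and $D:=\lceil\sqrt m\rceil$. For any real $w_1,\dots,w_m$ there is a vector $c$ with at most $32m$ entries such that $tw_j\in S(c)$ for all $j$ and all integers $t$ with $|t|\le D$.*

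*Proof.* Take a prime $q$ with $2D\le q\le4D$. Since $D^2\le2m$, we have $q^2\le32m$. Fix $D$ directions in the plane $\mathbb F_q^2$, and consider the functions $c:\mathbb F_q^2\to\mathbb R$ whose sum over every line in these directions is zero. They form a space of dimension at least $q^2-Dq\ge m$. Hence the evaluations at some $m$ points $z_1,\dots,z_m$ are linearly independent on this space, and we can choose $c$ in it with $c(z_j)=w_j$.

For $1\le t\le D$, take $t$ of these lines through $z_j$. With $z_j$ removed they are disjoint, and the sum of $c$ over each is $-w_j$. Placing the digit $\mp1$ on their union and zero elsewhere gives $\pm tw_j$. ∎

**THEOREM 5.1.** *For every $f\in X$ and all integers $m\ge2$, $r\ge1$,*
$$\omega_{6m}(f)\le2\sigma_m(f),\qquad \sigma_{64(r+1)m}(f)\le\omega_m(f)+m^{-r}\|f\| .$$

*Proof.* Let $g$ be an $m$-term sum, so that its values lie in a symmetric set $S(c)$. Let $v_1$ be the least positive element of $S(c)$, and let $v_{i+1}$ be the least element which is at least $mv_i$, for as long as these exist. The intervals $[v_i,mv_i)$, $1\le i\le k$, cover the positive part of $S(c)$. If $\kappa:=k/m\ge1$, then Lemma 2.2 with $Q=m$ gives $\kappa\le\frac32+\log_2(5\sqrt\kappa)$. Hence $k<6m$.

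At a point where $|f-g|<|f|/2$, the value $|f|$ belongs to one of the intervals $[v_i/2,2mv_i]$, which have ratio $4m$. Thus $|f|\le2|f-g|$ wherever $|f|$ is outside these intervals. This proves the first inequality.

For the second, let $a_1,\dots,a_m>0$ and apply Lemma 5.1 to $w_j:=m^{-r}a_j$. If $|u|\in[a_j,ma_j]$, then $|u|/w_j\le m^{r+1}\le\frac12(2D)^{2r+2}$. Successive rounding gives integers $t_i$ with $|t_i|\le D$ and
$$\Big|u-\sum_{i=0}^{2r+1}t_i(2D)^iw_j\Big|\le w_j\le m^{-r}|u| .$$
The sum is a combination, with digits $0,\pm1$, of the entries of the vectors $(2D)^ic$, $0\le i\le2r+1$. There are at most $64(r+1)m$ such entries.

Apply this to the values $u$ of $f$, using the first window that contains $|u|$, and take all digits zero if there is none. The digits are measurable functions bounded by $|f|/\min_ja_j$, so they belong to $X$. The error is at most $m^{-r}|f|$ inside the windows and equals $|f|$ outside them. ∎

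**COROLLARY 5.1.** *Let $\alpha>0$ and $f\in X$. The following are equivalent:*

*(i) $\sigma_m(f)=O(m^{-\alpha})$;*

*(ii) $f$ can be approximated with error $O(m^{-\alpha})$ by linear combinations of $m$ characteristic functions belonging to $X$;*

*(iii) $\omega_m(f)=O(m^{-\alpha})$.*

*Proof.* A function with values $0,\pm1$ is a difference of two characteristic functions, so (i) and (ii) are equivalent. Both $\sigma_m$ and $\omega_m$ are nonincreasing in $m$. Hence Theorem 5.1 with $r>\alpha$ shows that (i) and (iii) are equivalent. ∎

*Remark 5.1.* In $\ell_p^n$, $p<\infty$, optimal windows can be chosen with left endpoints among the $|x_i|$, and are found by sorting and dynamic programming. Lemma 5.1 requires only Gaussian elimination. So, given the numbers $|x_i|^p$, polynomially many real operations in $n,m,r$ produce a sum $g$ of $384(r+1)m$ terms with
$$\|x-g\|_p\le2\sigma_m(x,\mathcal V_3)_p+m^{-r}\|x\|_p .$$

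## 6. THE $\ell_p$-GREEDY ALGORITHM FOR $\mathcal V_3$

At each step, the $\ell_p$-greedy algorithm subtracts from the current residual one of its best one-term approximations. As in [DT], let $\overline\gamma_m$ and $\underline\gamma_m$ be the suprema over $B_p^n$ of the $\ell_p$ error after $m$ steps, with ties broken in the worst and in the best way, respectively.

For $t>0$ put
$$G_x(t):=\sum_{i=1}^n\Big(|x_i|^p-\big||x_i|-t\big|^p\Big)_+ .$$
Then $\min_{g\in\mathcal V_3}\|x-tg\|_p^p=\|x\|_p^p-G_x(t)$. Thus a greedy step selects a maximizer $t$ of $G_x$ and replaces each $|x_i|$ by $\min\big(|x_i|,\big||x_i|-t\big|\big)$.

**THEOREM 6.1.** *Let $1<p<\infty$ and $0<\delta<1$. There are $C$ and $n_0$, depending only on $p$ and $\delta$, such that for all $n\ge n_0$ and all $m\ge1$,*
$$(1-\delta)\exp\Big(-\frac{Cm}{\ln n}\Big)\le\underline\gamma_m\le\overline\gamma_m\le\exp\Big(-\frac m{p(1+\ln n)}\Big).$$

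*Proof.* The upper estimate follows the argument of [DT, Theorem 7.1]. If $x_k^*$ is the $k$th largest of the $|x_i|$, then $G_x(x_k^*)\ge k(x_k^*)^p$. Dividing by $k$ and summing gives $\|x\|_p^p\le(1+\ln n)\max G_x$, and we iterate.

For the lower estimate we use a pattern that a greedy step reproduces on a smaller scale. For $p=2$, the moduli $(2,1,1)$ become $\frac13(2,1,1)$, for example. We place such patterns at order $\ln n$ scales and show that every step reduces only one of them substantially.

Choose positive integers $k_1<k_2$ with $\rho:=(k_2/k_1)^{1/(p-1)}<2$, and let $\theta:=(\rho-1)/(\rho+1)<1/3$. Put
$$\psi(u,v;s):=k_1(u^p-|u-s|^p)_++k_2(v^p-|v-s|^p)_+ .$$
Suppose that $v<u<2v$, and write $u=\rho\Delta+e$, $v=\Delta+e$. As a function of $s$, $\psi$ is increasing on $[0,v]$, strictly concave on $[v,u]$, and nonincreasing afterwards. Its unique maximizer satisfies $u-s=\rho(s-v)$, that is, $s=v+\theta\Delta$. Its maximum has the form $\Delta^p\Gamma(e/\Delta)$, where $\Gamma$ is continuous and $\Gamma(0)>0$. Decreasing $\delta$ if necessary, we assume that $\delta\le1/2$, that $\rho+\delta<2(1-\delta)$, and that
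$$0.9\,\Gamma(0)\le\Gamma\le1.1\,\Gamma(0)\quad\text{on }[-\delta,\delta]. \tag{6.1}$$

Let $K$ be a large integer, depending only on $p$ and $\delta$, and let $R:=K^{1/p}$. Let $\ell$ be the largest integer with $2(k_1+k_2)K^\ell\le n$. We consider vectors $x$ supported on $\ell$ groups of coordinates. Group $j$, $1\le j\le\ell$, has $k_1K^j$ coordinates of modulus $R^{-j}u_j$ and $k_2K^j$ coordinates of modulus $R^{-j}v_j$, where
$$u_j=\rho\Delta_j+e_j,\qquad v_j=\Delta_j+e_j,\qquad\Delta_j>0 .$$
With $\psi_j:=\psi(u_j,v_j;\cdot)$, we have $G_x(t)=\sum_j\psi_j(R^jt)$. We start from $\Delta_j=1$, $e_j=0$, and claim that every residual has this form and satisfies
$$\min_j\Delta_j\ge\frac\theta4\max_j\Delta_j,\qquad |e_j|+4\sum_{i>j}R^{j-i}\Delta_i\le\delta\Delta_j\quad(1\le j\le\ell). \tag{6.2}$$
For large $K$ this is true initially. Assume it for $x$, and normalize so that $\max_j\Delta_j=1$. Then $\theta/8\le v_j<u_j\le2\Delta_j$ and $u_j<2v_j$. In particular, $\psi_j(s)\le C_1s$ with $C_1=C_1(p)$, and $\psi_j(s)=0$ for $s\ge4$.

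Let $t$ be any maximizer of $G_x$. Let $j$ be the largest index with $s:=R^jt<4$, which exists because $G_x(t)>0$. The other groups contribute at most $4C_1/(R-1)$ to $G_x(t)$. Therefore
$$\psi_j(s)\ge\max_i\max\psi_i-\frac{4C_1}{R-1}.$$
By (6.1), this forces $\Delta_j\ge1/2$ when $K$ is large. The parameters $(\Delta_j,e_j,s)$ now lie in a compact set independent of $K$ and $\ell$, and the maximizer of $\psi_j$ is unique. It follows that
$$s=v_j+\theta\Delta_j+\zeta,\qquad|\zeta|\le\eta(K),$$
where $\eta(K)\to0$ as $K\to\infty$, independently of $\ell$ and $x$. In particular, $v_j<s<u_j$ for large $K$.

We check (6.2) after the step. In group $j$ the new values are $u_j'=\rho\theta\Delta_j-\zeta$ and $v_j'=\theta\Delta_j+\zeta$. Thus
$$\Delta_j'=\theta\Delta_j-\frac{2\zeta}{\rho-1},\qquad e_j'=\frac\zeta\theta .$$
For large $K$ we have $\theta/4\le\Delta_j'\le\Delta_j/2$ and $|e_j'|+4/(R-1)\le\delta\theta/4$. This gives the second condition in (6.2) for the index $j$.

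A group $i>j$ keeps its moduli, since $R^it\ge4\ge2u_i$, and its condition in (6.2) is unchanged.

In a group $i<j$ we have $R^it<4/R<v_i$. Both $u_i$ and $v_i$ decrease by $R^{i-j}s$. So $\Delta_i$ is unchanged, and $|e_i|$ increases by at most $2R^{i-j}\Delta_j$. At the same time, the other term on the left of its condition in (6.2) decreases by $4R^{i-j}(\Delta_j-\Delta_j')\ge2R^{i-j}\Delta_j$. The condition is therefore preserved.

Finally, all the new $\Delta_i$ lie in $[\theta/4,1]$. This proves the claim.

We have also shown that each step changes exactly one $\Delta_j$, and multiplies it by at least $\theta/4$. Return to the original normalization. After $m$ steps, $\prod_j\Delta_j\ge(\theta/4)^m$. Let $x^m$ be the residual of the initial vector $x^0$. By (6.2) and the inequality between the arithmetic and geometric means,
$$\frac{\|x^m\|_p^p}{\|x^0\|_p^p}\ge\frac{(1-\delta)^p}\ell\sum_{j=1}^\ell\Delta_j^p\ge(1-\delta)^p\Big(\frac\theta4\Big)^{pm/\ell}.$$
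Since $\ell\ge\ln n/(2\ln K)$ for large $n$, the theorem follows. ∎

Taking $\delta=1/2$ gives (1.4). Since $\delta$ is arbitrary, $\underline\gamma_m\to1$ whenever $m=o(\ln n)$.

*Remark 6.1.* The lower estimate for all $m$ does not extend to $p=1$. By [DT, Remark 6.2], a greedy step in $\ell_1^n$ can always be chosen to annihilate a nonzero coordinate. Hence $\underline\gamma_n=0$ in that case.
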